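\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A critical dimension for the variational Kalman filter\\ with a squared-range sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nonlinear filtering, the variational Kalman filter replaces each infinitesimal Bayesian update by the closest Gaussian. We ask whether it then stays close to the best Gaussian approximation of the optimal filter. We answer for a static state in $\mathbb{R}^d$ whose nonzero squared distance to a beacon is observed in white noise. From an isotropic Gaussian prior not centered on the beacon, the excess Kullback-Leibler divergence over the best Gaussian is, in probability, bounded for $d=2$, of order $\log t$ for $d=3$, and of order $t^{(d-3)/(d+1)}$ for $d\ge4$. The loss reaches the measured quantity itself: the filter underestimates the range by an amount of order $\sqrt{(\log t)/t}$ for $d=3$ and $t^{-2/(d+1)}$ for $d\ge 4$. For any other Gaussian prior not centered on the beacon, the same holds on an event of positive probability. These rates concern the limit of the Gaussian proximal scheme, which for this sensor is also the assumed density filter. We show that this limit differs by an It\^o term from the equation proposed by Lambert, Bonnabel and Bach, and that their equation has the same transition at $d=5$.
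\end{abstract}

\section{Introduction}
We consider a fixed unknown point $x^*\in\mathbb{R}^d$, $d\ge2$, and a beacon at the origin which measures its squared range in continuous time:
\begin{align}
dz_t=h(x^*)dt+dW_t,\qquad h(x)=\tfrac12|x|^2,\qquad z_0=0. \label{obs}
\end{align}
Here $W$ is a standard Wiener process and $r=|x^*|>0$. Any positive definite quadratic sensor, with any noise level, takes this form after affine changes of the state and of the observation. Given a prior $q_0=\mathcal N(\mu_0,P_0)$ with $P_0\succ0$, the solution of the Kushner equation is
\begin{align}
p_t(x)\propto q_0(x)\exp\Big(-\frac t2\big(h(x)-z_t/t\big)^2\Big). \label{post}
\end{align}
It learns $h(x^*)$ at the rate $t^{-1/2}$ and remains spread along a sphere, which has $n=d-1$ unobservable directions.

Lambert, Bonnabel and Bach \cite{LBB23} approximate the optimal filter by restricting the proximal scheme of Laugesen, Mehta, Meyn and Raginsky (LMMR) \cite{LMMR} to Gaussian distributions. With $\delta z_j=z_{(j+1)\delta t}-z_{j\delta t}$, the scheme is
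\begin{align}
q_{j+1}\in\underset{q\ \text{Gaussian}}{\arg\min}\ \Big[\frac1{2\delta t}\E_q\big[(\delta z_j-h\,\delta t)^2\big]+KL(q\|q_j)\Big]. \label{scheme}
\end{align}
Letting $\delta t\to0$ gives a Gaussian flow $q_t=\mathcal N(\mu_t,P_t)$. Each step is optimal, but it starts from the previous approximation, and here $p_t$ never becomes Gaussian. Does the flow keep up with the Gaussian that one would fit to $p_t$ directly? Does it at least learn what the sensor measures as fast as $p_t$ does? These questions concern
\begin{align}
\D_t=KL(q_t\|p_t)-\inf_{q\ \text{Gaussian}}KL(q\|p_t),\qquad e_t=h(x^*)-h(\mu_t). \label{defs}
\end{align}

We answer them for a family of filters indexed by a real number $\kappa\ge1$. In the natural parameters $K=P^{-1}$ and $b=K\mu$, they are defined by
\begin{align}
dK_t=-\I\,d\nu_t+(\mu_t\mu_t^T+\kappa P_t)dt,\qquad db_t=|\mu_t|^2\mu_t\,dt,\qquad d\nu_t=dz_t-\tfrac12\big(|\mu_t|^2+\tr P_t\big)dt. \label{flow}
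\end{align}
We will prove that the scheme \eqref{scheme} converges to \eqref{flow} with $\kappa=1$, whereas the It\^o equation stated in \cite[Eq.~(7)]{LBB23} is \eqref{flow} with $\kappa=2$. We assume throughout that $\mu_0\ne0$, since otherwise $\mu_t=0$ for all $t$. The answer depends on the dimension:
\begin{align*}
\boxed{\begin{array}{ccccc}
\multicolumn{5}{c}{\textbf{Orders in probability, from an isotropic prior}}\\[3pt]
 & \kappa=1 & \kappa=2 & e_t & \D_t\\[3pt]
d<2\kappa+1 & d=2 & d\le4 & O(t^{-1/2}) & O(1)\\[3pt]
d=2\kappa+1 & d=3 & d=5 & \sqrt{(\log t)/t} & \log t\\[3pt]
d>2\kappa+1 & d\ge4 & d\ge6 & t^{-2\kappa/(d-1+2\kappa)} & t^{(d-1-2\kappa)/(d-1+2\kappa)}
\end{array}}
\end{align*}
To state this for general priors, we set
\begin{align}
u=b/|b|,\qquad v=(\I-uu^T)Kb,\qquad \A=\Big\{\sup_{t\ge0}|v_t|<\infty\Big\}. \label{align}
\end{align}
The vector $v$ vanishes exactly when $\mu$ is an eigenvector of $P$. We call such a Gaussian \emph{aligned}, and we call $\A$ the event of alignment.

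\begin{theorem}\label{thA}
Let $d\ge2$, $\kappa\ge1$, $r>0$ and $\mu_0\neq0$. Almost surely, \eqref{flow} has a unique solution for all $t\ge0$, with $P_t\succ0$. Moreover $\PP(\A)>0$. If the prior is aligned, in particular if it is isotropic, then $\PP(\A)=1$. If the prior tends to an aligned one with nonzero mean, then $\PP(\A)\to1$.
\end{theorem}

\begin{theorem}\label{thB}
Under the same assumptions, let $n=d-1$ and $\alpha=n/(n+2\kappa)$. The following holds conditionally on $\A$, where $\Rightarrow$ denotes convergence in law as $t\to\infty$. Almost surely $\mu_t$ converges to a point of norm $r$, and $t\,u_t^TP_tu_t\to r^{-2}$. Moreover:
\begin{enumerate}
\item[(a)] If $d<2\kappa+1$, then $\sqrt t\,e_t$ and $\D_t$ are bounded in probability.
\item[(b)] If $d=2\kappa+1$, then $\sqrt{t/\log t}\;e_t\Rightarrow\frac12\chi_{2d}$, where $\chi_{2d}$ is the norm of a standard Gaussian vector of $\mathbb{R}^{2d}$.
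\item[(c)] If $d>2\kappa+1$, then $t^{1-\alpha}e_t$ converges almost surely to a random variable $\Lambda\in(0,\infty)$.
\end{enumerate}
In cases (b) and (c), with $\Gamma$ a Gamma variable of shape $d+2\kappa$ and scale $1$,
\begin{align}
\frac{\tr P_t}{2e_t}\Rightarrow\frac n\Gamma,\qquad\qquad \frac{\D_t}{t\,e_t^2}\Rightarrow\frac12\Big(1-\frac n\Gamma\Big)^2+\frac n{\Gamma^2}. \label{laws}
\end{align}
\end{theorem}

The main statements are (b), (c) and \eqref{laws}; part (a) shows that the threshold is sharp. In case (c) the range error $r-|\mu_t|\sim e_t/r$ is eventually positive, and it exceeds the radial standard deviation reported by the filter by a factor of order $t^{\alpha-1/2}$. Using $\E_{q_t}[h]=h(\mu_t)+\frac12\tr P_t$ in place of $h(\mu_t)$ does not improve the rate, by \eqref{laws}. Since $\PP(\A)>0$, Fatou's lemma also gives an unconditional bound. For $\kappa=1$, $d\ge4$ and every Gaussian prior, $\liminf t^{4/(d+1)}\E[e_t^2]>0$, while the raw average $z_t/t$ has mean square error $1/t$.

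Section \ref{secRW} discusses related works. Section \ref{secLimit} establishes the existence of the flow and identifies the limit of the proximal scheme. In Section \ref{secAlign} we finish the proof of Theorem \ref{thA} and reduce the filter to two scalar equations. Section \ref{secLong} analyzes these equations and proves Theorem \ref{thB}.

\section{Related works}\label{secRW}
The Gaussian assumed density filter goes back to Kushner \cite{Kushner67}, and its geometric counterpart is the projection filter \cite{HH91,BHL99}. Armstrong, Brigo and Rossi Ferrucci \cite{ABR19} showed that different ways of projecting a stochastic equation on a manifold give different It\^o drifts. The difference between $\kappa=1$ and $\kappa=2$ is of this kind. The step \eqref{scheme} is the recursive variational Gaussian approximation (R-VGA) of \cite{RVGA}, and \cite{LBB23} does not study the long-time behavior of its limit.

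The guarantees that we know for such filters concern other situations: small observation noise in dimension one \cite{Brigo95}, linear measurements \cite{KBMS20}, or regular statistical models. In the last setting, Opper \cite{Opper98} argued that online Gaussian updates are asymptotically efficient. Lee, Choi and Chae \cite{LCC25} proved that the recursive variational posterior merges with the exact one when the log-likelihood is concave and the mini-batches are large enough. The posterior is then asymptotically Gaussian, which is false for \eqref{post}.

On the negative side, the extended Kalman filter is known to gain spurious information along unobservable directions \cite{JU01,BB15}. The curved posteriors of range-only tracking have motivated mixture filters \cite{CKV11}, and the error of one Gaussian correction step is analyzed in \cite{MG13}. The effect found here is different: unobservable directions slow down the estimation of the observable one, with an exponent fixed by their number. We are not aware of an earlier result of this type.

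Three regimes separated by an exponent $1/2$ are classical in stochastic approximation and urn models \cite{Chung54,Freedman65}. Our proof finds such a recursion inside the filter. The recursion is coupled to a singular diffusion, which forces the sign of the error and makes the critical limit non-Gaussian. We treat that diffusion with the standard ideas of averaging and perturbed test functions \cite{Kushner84}.

\section{Continuous-time limit of the Gaussian LMMR proximal}\label{secLimit}
We write $\|\cdot\|$ for the operator norm and $(\mathcal F_t)$ for the filtration of $W$. We use the following standard facts on one-dimensional diffusions \cite[Chapter 23]{Kallenberg}. For $a>1$ and $\psi>0$, the solution of
\begin{align}
dx_t=-dW_t+\Big(\frac{a}{2x_t}-\psi\Big)dt \label{bessel}
\end{align}
started from $x_0\ge0$ is positive for all $t>0$. It converges in law to the invariant density, which is proportional to $x^ae^{-2\psi x}$, and time averages of integrable functions converge almost surely.

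\subsection{Existence of the Gaussian flow}
By It\^o's formula, \eqref{flow} is equivalent to
\begin{align}
d\mu=P\mu\,d\nu-(\kappa-1)P^2\mu\,dt,\qquad dP=P^2d\nu-P\mu\mu^TP\,dt-(\kappa-1)P^3dt. \label{moments}
\end{align}
The noise in \eqref{flow} is additive, so $(K+z\I,b)$ solves an ordinary differential equation with locally Lipschitz coefficients. For each continuous path $z$ there is a unique maximal solution with $K\succ0$. On compact intervals it depends continuously on $z$ in the uniform norm. Since $b\cdot\dot b\ge0$, neither $b$ nor $\mu$ vanishes.

Let $\lambda$ be the smallest or the largest eigenvalue of $K$, and $y$ an associated unit eigenvector. Then $\lambda+z$ is locally Lipschitz and, for almost every $t$,
\begin{align}
\frac d{dt}(\lambda+z)=\tfrac12\big(|\mu|^2+\tr P\big)+(y\cdot\mu)^2+\frac\kappa\lambda\ \ge\ \frac3{2\lambda}. \label{eig}
\end{align}
Let $\xi$ solve \eqref{bessel} with $a=3$, $\psi=r^2/2$ and $0<\xi_0\le\lambda_{\min}(K_0)$. The derivative of $\xi+z$ is $3/(2\xi)$, so $\lambda_{\min}(K)\ge\xi$ by comparison. For $0\le\gamma<4$ and $\eps>0$ we obtain, almost surely,
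\begin{align}
\|P_t\|\le\xi_t^{-1},\qquad \int_0^t\xi_s^{-\gamma}ds=O(t),\qquad \xi_t^{-1}=O(t^{1/2+\eps}). \label{xi}
\end{align}
The second bound is the ergodic theorem. For the third, note that $d(\xi^{-2})=2\xi^{-3}dW+r^2\xi^{-3}dt$. By optional stopping, the probability that $\xi^{-2}$ reaches $T^{1+2\eps}$ before $\int\xi^{-3}ds$ reaches $T^{1+\eps}$ is at most $(\xi_0^{-2}+r^2T^{1+\eps})T^{-1-2\eps}$. This is summable over dyadic $T$, and we conclude with the Borel-Cantelli lemma and the second bound.

Finally \eqref{moments} gives
$$d\log|\mu|^2=2\,\frac{\mu^TP\mu}{|\mu|^2}\,d\nu+O(\|P\|^2)dt,$$
and the drift of $\nu$ is at most $r^2/2$. Hence $P$ and $\mu$ are bounded on every bounded part of the interval of existence. So are $K$ and $b$, by \eqref{flow}. The solution is therefore global almost surely.

\subsection{The limit of the scheme and the It\^o term}
The loss in \eqref{scheme} is continuous and at least $KL(q\|q_j)$, whose sublevel sets are compact. It thus has a minimizer. Every minimizer satisfies the R-VGA equations \cite[Theorem 1]{RVGA}: with $l=h\,\delta z_j-\frac12h^2\delta t$,
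$$K_j(\mu_{j+1}-\mu_j)=\E_{q_{j+1}}[\nabla l],\qquad K_{j+1}=K_j-\E_{q_{j+1}}[\nabla^2l].$$
Under $q=\mathcal N(\mu,P)$, with $\bar h=\frac12(|\mu|^2+\tr P)$, we have
\begin{align}
\E_q\big[\nabla (h^2/2)\big]=\bar h\mu+P\mu,\qquad \E_q\big[\nabla^2(h^2/2)\big]=\bar h\I+\mu\mu^T+P. \label{gauss}
\end{align}
Using $b_{j+1}-b_j=K_j(\mu_{j+1}-\mu_j)+(K_{j+1}-K_j)\mu_{j+1}$, the updates become
$$(K_{j+1},b_{j+1})=(K_j-\delta z_j\I,\,b_j)+\delta t\,\Phi(K_{j+1},b_{j+1}),\qquad \Phi=\big(\bar h\I+\mu\mu^T+P,\ |\mu|^2\mu\big).$$
This is the drift-implicit Euler scheme for \eqref{flow} with $\kappa=1$.

To prove convergence we must exclude distant minimizers. Fix $T$ and a compact neighborhood $\mathcal C$, within $\{K\succ0\}$, of the trajectory of the flow on $[0,T]$. Let $\gamma=\frac12\min_{\mathcal C}\lambda_{\min}(K)$. If $(K_j,b_j)\in\mathcal C$, the entropy inequality gives
$$\gamma\,\E_q[h]\le KL(q\|q_j)+\log\E_{q_j}[e^{\gamma h}]\le KL(q\|q_j)+C.$$
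Comparing the losses of $q_{j+1}$ and $q_j$, we deduce
$$KL(q_{j+1}\|q_j)\le C|\delta z_j|\big(1+KL(q_{j+1}\|q_j)\big)+C\delta t.$$
Since $z$ is uniformly continuous, this divergence tends to zero uniformly in such $j$. Hence $\Phi(K_{j+1},b_{j+1})=\Phi(K_j,b_j)+o(1)$. As $\Phi$ is Lipschitz on $\mathcal C$, the discrete Gronwall inequality shows that the error is $o(1)$ up to and including the first exit from $\mathcal C$. For small $\delta t$ this exit cannot occur. We have proved that \emph{almost surely, for any choice of minimizers, the scheme \eqref{scheme} converges uniformly on bounded time intervals to \eqref{flow} with $\kappa=1$}.

For $\kappa=1$, equations \eqref{moments} are Kushner's moment equations with a Gaussian closure. They also describe the Gaussian projection filter, because $h$ is quadratic and \eqref{gauss} determines the $L^2(q)$ projection of $h^2/2$ on quadratic polynomials. Our theorems thus apply to these two filters as well.

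By contrast, for a static state \cite[Eq.~(7)]{LBB23} reads
$$d\mu=P\,\E_q[x(dz-h\,dt)],\qquad dP=\tfrac12dH\,P+\tfrac12P\,dH^T,\qquad dH=\E_q[(x-\mu)(dz-h\,dt)x^T].$$
Gaussian integration by parts and \eqref{gauss} give $d\mu=P\mu\,d\nu-P^2\mu\,dt$ and $dH=P\,d\nu-P(\mu\mu^T+P)dt$. This is \eqref{moments} with $\kappa=2$. The difference arises because the implicit expectations are taken under $q_{j+1}$, which differs from $q_j$ at order $\delta z_j$ and so contributes a term in $\delta z_j^2$.

\section{Alignment of the variational Gaussian flow}\label{secAlign}
In this section we separate the radial direction $u$ from the tangential ones. This frame is convenient because $u$ is continuously differentiable in time.

\subsection{The radial equations}
We set
$$\beta=|b|,\quad \Pi=\I-uu^T,\quad \ell=u^TKu,\quad \rho=u^TPu,\quad m=\frac\beta\ell,\quad w=\frac{v^TPv}{\ell},\quad \Er=\rho^2\|P\|^2|v|^2,$$
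and note that $1/\ell\le\rho\le\|P\|$. Multiplying $v=Kb-\ell b$ by $P$ gives $\mu=mu-Pv/\ell$. Since $u\cdot v=0$, we get $b^TPv=\mu\cdot v=-w$, and then
\begin{align}
u\cdot\mu=\beta\rho=m+\frac w{\beta\ell},\qquad \ell\rho=1+\frac w{\beta^2},\qquad |\mu|^2=m^2+\frac{2w+|Pv|^2}{\ell^2}. \label{ident}
\end{align}
Each of $w/\ell^2$, $|Pv|^2/\ell^2$ and $|\mu|^2w/\beta^2=|Pu|^2w$ is at most $\Er$; for the last one we use $|Pu|^2\le\rho\|P\|$. In particular
\begin{align}
m^2\le(u\cdot\mu)^2\le|\mu|^2\le m^2+3\Er,\qquad |\Pi\mu|^2\le|\mu-mu|^2\le\Er. \label{mubound}
\end{align}
From \eqref{flow} we obtain $\dot u=|\mu|^2\Pi\mu/\beta$, so that $\dot u^TKu=-|\mu|^2w/\beta^2$. Therefore
\begin{align}
\dot\beta=|\mu|^2\beta\rho=m\big(m^2+O(\Er)\big),\qquad d\ell=-d\nu+\big(m^2+\kappa\rho+O(\Er)\big)dt, \label{radial}
\end{align}
with absolute constants.

Adding a multiple of $\I$ to $K$ does not change $v$. So $v$ is continuously differentiable, and $\dot v$ equals $(\mu\cdot b+\kappa-\ell|\mu|^2)\mu$ plus a multiple of $b$. With \eqref{ident} this gives
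\begin{align}
v\cdot\dot v=w\Big(\frac{w+|Pv|^2}\ell-\kappa\Big)\le2\rho^2\|P\|^3|v|^4. \label{vdot}
\end{align}

\subsection{The probability of alignment}
Fix $L>0$ and a compact set $\mathcal C$ of priors with $K_0\succ0$ and $b_0\ne0$. Let $\tau_L=\inf\{t:|v_t|>L\}$. We use the same process $\xi$ for all these priors. In this subsection, $c$, $C$ and $J$ are positive finite random variables which may depend on $W$, $L$ and $\mathcal C$, but not on the prior chosen in $\mathcal C$.

We first show that $\beta$ grows at least linearly before $\tau_L$. Since $\tr K_t>0$, equation \eqref{flow} gives $z_t\le C+C\int_0^t(|\mu|^2+\|P\|)ds$. By \eqref{eig} and $1/\lambda_{\max}\le\rho$, the nonnegative function $\lambda_{\max}-\lambda_{\min}$ has derivative at most $|\mu|^2+\kappa\rho-\kappa\|P\|$. This bounds $\int\|P\|ds$, and therefore
\begin{align}
z_t\le C+C\int_0^t(|\mu|^2+\rho)\,ds. \label{zbound}
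\end{align}
Let $0<\delta\le1$ and $t<\tau_L$. Recall that $\dot\beta=|\mu|^2(u\cdot\mu)$ and $\rho\le(u\cdot\mu)/\beta_0$. If $u\cdot\mu\ge\delta$, then $|\mu|^2+\rho\le C\delta^{-2}\dot\beta$. If $u\cdot\mu<\delta$, then \eqref{mubound} gives $|\mu|^2+\rho\le C\delta(1+\xi^{-2})$. With \eqref{xi} and \eqref{zbound} we obtain
$$z_t\le C+C\delta^{-2}\beta_t+C\delta(1+t),$$
where $C$ does not depend on $\delta$. Now $z_t/t\to r^2/2$ and $\beta_t\ge\beta_0$. Choosing $\delta$ small, we conclude that
\begin{align}
\beta_t\ge c(1+t)\qquad\text{for }t<\tau_L. \label{growth}
\end{align}

Next, $\dot\beta\ge(u\cdot\mu)^3=\beta^3\rho^3$ implies $\int_T^\infty\rho^3dt\le1/(2\beta_T^2)$. By \eqref{xi}, for $T\ge1$,
$$\int_0^{2T}\xi^{-9}dt\le\Big(\sup_{[0,2T]}\xi^{-11/2}\Big)\int_0^{2T}\xi^{-7/2}dt\le CT^{15/4+\eps}.$$
For $1\le T<\tau_L$, H\"older's inequality then bounds $\int_T^{2T}\rho^2(1+\|P\|^3)dt$ by $CT^{-4/3}T^{5/4+\eps}$. This is summable over dyadic $T$ when $\eps<1/12$. Hence
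\begin{align}
\int_0^{\tau_L}\rho^2\big(1+\|P\|^3\big)dt\le J. \label{J}
\end{align}

Take $L=1$. By \eqref{vdot} and \eqref{J}, $|v_t|\le|v_0|e^{2J}$ for $t<\tau_1$. Thus $\tau_1=\infty$ whenever $|v_0|e^{2J}<1$, and
$$\PP(\A)\ge\PP\big(|v_0|e^{2J}<1\big)\qquad\text{for every prior in }\mathcal C.$$
This proves the two claims of Theorem \ref{thA} on aligned and nearly aligned priors.

For an arbitrary prior, we steer the filter close to the aligned state $(\I+b_0b_0^T/\kappa,\,b_0)$. Write $K=\lambda\I+K^\circ$, where $^\circ$ denotes the traceless part. We may prescribe $\lambda$ as a piecewise smooth function of time, solve
$$\dot K^\circ=(\mu\mu^T+\kappa P)^\circ,\qquad\dot b=|\mu|^2\mu,$$
and recover a continuous path $z$ from the trace of \eqref{flow}. A fast change of $\lambda$ within $\{K\succ0\}$ moves $(K^\circ,b)$ arbitrarily little. We raise $\lambda$ quickly to a large value and hold it there for a time $S\lambda^2$. In the variable $s=t/\lambda^2$, expanding $P=(\lambda\I+K^\circ)^{-1}$ gives, uniformly for bounded $(K^\circ,b)$,
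$$\frac{dK^\circ}{ds}=(bb^T)^\circ-\kappa K^\circ+O(1/\lambda),\qquad\frac{db}{ds}=O(1/\lambda).$$
Taking $S$ large and then $\lambda$ large brings $(K^\circ,b)$ as close as we wish to $((b_0b_0^T)^\circ/\kappa,\,b_0)$. We then lower $\lambda$ quickly to $1+|b_0|^2/(\kappa d)$.

The aligned state has an open neighborhood on which the probability of alignment is at least $1/2$, and we have built a path $z$ which reaches this neighborhood. The solution is continuous in $z$, and the law of $z$ has full support among continuous paths issued from $0$. The Markov property therefore gives $\PP(\A)>0$. This completes the proof of Theorem \ref{thA}. \qed

\subsection{Reduction to two scalar equations}
From now on we work under $\QQ=\PP(\,\cdot\,|\A)$. The symbols $O$ and $o$ denote almost sure bounds as $t\to\infty$, with random constants, and $O_P$, $o_P$ denote bounds in $\QQ$-probability. Stochastic integrals and expectations are still taken under $\PP$. Almost sure statements and bounds in probability pass from $\PP$ to $\QQ$.

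We use twice the following elementary fact.
\begin{quote}
(F) Let $X$ be the sum of a convergent continuous function and of $\int_0^tD_sds$. Suppose that for large $t$ we have $D_t\le-\omega_t$ whenever $X_t\ge a$, where $\omega\ge0$ and $\int^\infty\omega\,dt=\infty$. Then $\limsup X_t\le a$.
\end{quote}
Indeed $X$ returns below $a$ at arbitrarily large times, and its excursions above $a$ are bounded by the oscillation of the convergent part.

\paragraph{The radial part.}
On $\A$ we have $\tau_L=\infty$ for some integer $L$, so \eqref{growth} and \eqref{J} hold on $[0,\infty)$. By \eqref{radial} and It\^o's formula,
$$d\log m=\frac{dW}\ell+\frac{r^2-|\mu|^2-\tr P}{2\ell}dt+O(\rho\Er+\rho^2)dt.$$
By \eqref{J}, the martingale has a bounded bracket and converges, and the last term is integrable. When $m\ge r+\eps$, the middle drift is at most $-cm^2/\ell$ for some $c>0$. Moreover $\int_0^tm^2/\ell\,ds=\log\beta_t+O(1)\to\infty$. Fact (F) gives
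\begin{align}
\limsup m_t\le r. \label{limsup}
\end{align}
Consequently $\ell=\beta/m\ge ct$. Then $w=O(1)$ by \eqref{xi}, and \eqref{ident} gives
\begin{align}
\rho=O(1/t),\qquad \Er=O(\xi^{-2}t^{-2}). \label{small}
\end{align}
By \eqref{xi}, $\Er$ is integrable and is $O(t^{-3/4})$. It follows that $\dot\beta=m^3+O(t^{-3/4})$, so $\beta$ is of exact order $t$. Also $|\dot u|=O(\xi^{-1}t^{-2})$ is integrable, so $u_t$ converges.

\paragraph{The tangential part.}
Let $K_\perp$ be the restriction of $\Pi K\Pi$ to $u^\perp$, with eigenvalues $k_1,\dots,k_n$. We set
$$k=\frac1n\sum_ik_i,\qquad \Sigma=\sum_i\frac1{k_i}\ \ge\ \frac nk.$$
Extending $K_\perp^{-1}$ by zero on $u$, block inversion gives $P=K_\perp^{-1}+\mu\mu^T/(\rho\beta^2)$ and $\det P=\rho/\prod_ik_i$. The rank-one term has norm at most $\rho+\Er/(\rho\beta^2)$, and $\Er/(\rho\beta^2)=O(\xi^{-2}t^{-3})$. Thus
\begin{align}
P=K_\perp^{-1}+O(1/t). \label{Pperp}
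\end{align}
The matrix $X=\Pi(K-k\I)\Pi$ is unchanged when a multiple of $\I$ is added to $K$, so it is continuously differentiable. Using $Xu=0$ and $\tr X=0$, we compute
$$\tr(X\dot X)=\Big(1+\frac\kappa{\rho\beta^2}\Big)\mu^TX\mu+\kappa(n-k\Sigma)-\frac2\beta\,v^TX\dot u.$$
The middle term is nonpositive. Since $|\mu^TX\mu|\le\|X\|\Er$, the other two are at most $\|X\|$ times an integrable function. Hence $X$ is bounded: there is a finite random variable $\sigma$ such that
\begin{align}
|k_i-k|\le\sigma\qquad\text{for all $i$ and $t$}. \label{spread}
\end{align}

\paragraph{The reduced equations.}
We introduce
\begin{align}
G=\ell-\frac\beta r=\beta\Big(\frac1m-\frac1r\Big),\qquad f=\frac{r^2-m^2}2=\frac{rm(r+m)}{2\beta}\,G,\qquad g=m^2-\frac{m^3}r=\frac{m^3}\beta\,G. \label{Gfg}
\end{align}
By \eqref{mubound} and \eqref{Pperp},
\begin{align}
e_t=f_t+O(t^{-3/4}),\qquad d\nu=dW+\big(f-\tfrac12\Sigma+O(t^{-3/4})\big)dt. \label{innov}
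\end{align}
Since $nk=\tr K-\ell$, equations \eqref{flow} and \eqref{radial} give $dk=-d\nu+(\kappa\Sigma/n+O(t^{-3/4}))dt$ and $dG=-d\nu+(g+O(t^{-3/4}))dt$. As $\frac12+\frac\kappa n=\frac1{2\alpha}$, this reads
\begin{align}
dk&=-dW+\Big(\frac\Sigma{2\alpha}-\tilde f\Big)dt,\qquad \tilde f=f+O(t^{-3/4}), \label{k}\\
dG&=-dW+\Big(\frac\Sigma2+g-f+O(t^{-3/4})\Big)dt. \label{G}
\end{align}
The singular term $\Sigma$ cancels in the combination $Y=G-\alpha k$:
\begin{align}
dY=-(1-\alpha)dW+\big(g-(1-\alpha)f+O(t^{-3/4})\big)dt. \label{Y}
\end{align}

\subsection{Stochastic approximation interpretation}
This paragraph is heuristic and is not used in the proofs. If the mean lies inside the sphere, the measurements exceed $h(\mu)$ by $f$ on average. The filter can account for this excess by moving its mean outward. It can also do so by keeping tangential variance, since a Gaussian spread over a tangent plane predicts the additional amount $\Sigma/2$. When $k$ is close to equilibrium, \eqref{k} shows that $\Sigma/2$ equals $\alpha f$ on average. Only $(1-\alpha)f$ is left in the innovation \eqref{innov}. The Kalman gain is asymptotically $1/t$, so on average $\dot f\approx-(1-\alpha)f/t$. A Robbins-Monro recursion with this drift has the rate $t^{-1/2}$ only when $1-\alpha>1/2$, that is, when $d<2\kappa+1$.

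\section{Long-time behavior of the variational Kalman filter}\label{secLong}
It remains to analyze \eqref{k}--\eqref{Y}. We write $x^-=\max(-x,0)$ and $N=n+2\kappa=n/\alpha$, so that $\Gamma$ has shape $N+1$.

\subsection{Convergence and first bounds}
By \eqref{limsup} we have $f^-\to0$. For any $L>0$, \eqref{spread} gives $\Sigma\le n/L$ whenever $k\ge L+\sigma$. Integrating \eqref{k} from the last time at which $k\le L+\sigma$ (or from time $1$), we get $\limsup k_t/t\le N/(2L)$. Hence $k=o(t)$.

Since $f$ and $g$ are bounded, $Y=O(t)$. We also have $Y/\beta=1/m-1/r+o(1)$ and $\dot\beta Y/\beta=g+o(1)$. Therefore
$$d(Y/\beta)=-(1-\alpha)\frac{dW}\beta-\frac{(1-\alpha)f+o(1)}\beta\,dt.$$
The martingale converges. When $Y/\beta\ge\eps$ and $t$ is large, $f$ is bounded below by a positive constant. As $\int^\infty dt/\beta=\infty$, fact (F) gives $\limsup Y/\beta\le0$, that is, $\liminf m\ge r$. We conclude that
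\begin{align}
m\to r,\qquad\beta\sim r^3t,\qquad\rho\sim\frac1{r^2t},\qquad f=(1+o(1))\frac Gt,\qquad g=(1+o(1))\frac Gt. \label{conv}
\end{align}
With \eqref{mubound} and the convergence of $u_t$, this proves the first assertion of Theorem \ref{thB}.

To control the noise we use
$$M_t=\sqrt t+t^{1/4}\sup_{0<s\le t}s^{-1/4}|W_s|.$$
The law of $M_t/\sqrt t$ does not depend on $t$ and has all its moments finite. Moreover $M_t=O(t^{1/2+\eps})$. Since $t^{-1/4}M_t$ is nondecreasing, $\int_0^tM_s\,ds/s\le4M_t$.

Choose $T\ge1$ such that $|g-f|\le|G|/(8t)$ for $t\ge T$. We integrate \eqref{G} from the last time in $[T,t]$ at which $G\ge0$ (or from $T$) and drop $\Sigma$:
$$G_t^-\le CM_t+\frac18\int_T^tG_s^-\frac{ds}s.$$
The supremum $S_t$ of $G^-/M$ over $[T,t]$ thus satisfies $S_t\le C+S_t/2$. So $G^-=O(M)$, and $\int_1^tf^-ds=O(M_t)$. We next integrate \eqref{k} from the last time in $[1,t]$ at which $k\le\sqrt t+\sigma$ (or from $1$). After that time $\Sigma\le n/\sqrt t$. We obtain
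\begin{align}
G_t^-=O(M_t),\qquad k_t=O(M_t). \label{apriori}
\end{align}
For $T$ large, \eqref{Y} and \eqref{conv} now give $|Y_t|\le CM_t+(\alpha+\eps)\int_T^t|Y_s|\,ds/s$. By Gronwall's inequality,
\begin{align}
G_t=O(t^a)\qquad\text{for every }a>\max(\alpha,1/2). \label{Gpoly}
\end{align}

Suppose that $G=O(t^a)$ with $5/8\le a<1$. Then $m-r=O(t^{a-1})$ and $\beta=r^3t+O(t^a)$, so by \eqref{Gfg} both $f$ and $g$ equal $G/t+O(t^{2a-2})$. For every such $a$, we therefore have
\begin{align}
dY=-(1-\alpha)dW+\Big(\frac{\alpha G}t+\theta\Big)dt,\qquad dk=-dW+\Big(\frac\Sigma{2\alpha}-\frac Gt+\theta'\Big)dt,\qquad\theta,\theta'=O(t^{2a-2}). \label{red}
\end{align}
Since $G=Y+\alpha k$, the first equation gives
\begin{align}
d(t^{-\alpha}Y)&=t^{-\alpha}\Big[-(1-\alpha)dW+\Big(\frac{\alpha^2k}t+\theta\Big)dt\Big], \label{Ya}\\
d(t^{-1/2}Y)&=t^{-1/2}\Big[-(1-\alpha)dW+\Big(\frac{(2\alpha-1)G+\alpha k}{2t}+\theta\Big)dt\Big]. \label{Yhalf}
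\end{align}
When $\alpha\le1/2$ we may take $a=5/8$. Whenever $a=5/8$ is allowed, the errors are $O(t^{-3/4})$ and \eqref{red} yields
\begin{align}
G_t=I_t-W_t+O(t^{1/4}),\qquad I_t=\frac12\int_1^t\Sigma_s\,ds. \label{I}
\end{align}

\subsection{The law of the tangential variance}
Let $x$ solve \eqref{bessel} with $a=N$ and a given $\psi$, driven by the same $W$. By \eqref{spread} and \eqref{k}, the difference $k-x$ is continuously differentiable and
\begin{align}
\frac d{dt}(k-x)\le\psi-\tilde f\quad\text{if }k-x>\sigma,\qquad\quad\frac d{dt}(k-x)\ge\psi-\tilde f\quad\text{if }k-x<-\sigma. \label{comp}
\end{align}
We use this comparison to prove the following implication:
\begin{align}
\text{if }G_t/\sqrt t\to+\infty\text{ in probability, then }2f_tk_t\Rightarrow\Gamma. \label{avg}
\end{align}

Fix $0<\eps\le1/10$. Let $t_0=(1-\eps)t$ and $\phi=\max(G_{t_0},\sqrt t)/t$, which is $\mathcal F_{t_0}$-measurable. For large $t$ and $s\in[t_0,t]$, equations \eqref{Y}, \eqref{conv} and \eqref{apriori} give
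$$|G_s-G_{t_0}|\le CM_t+\int_{t_0}^s|G_{s'}|\frac{ds'}{s'}.$$
By Gronwall's inequality, $|G_s-G_{t_0}|\le\frac\eps{1-\eps}|G_{t_0}|+2CM_t$. Our hypothesis gives $M_t=o_P(G_{t_0})$. So, with probability tending to one, $f/\phi$ and $\tilde f/\phi$ stay in $[1-3\eps,1+3\eps]$ on $[t_0,t]$.

Let $\overline x$ and $\underline x$ be the comparison processes started from $1/\phi$ at time $t_0$, with $\psi=(1-4\eps)\phi$ and $\psi=(1+4\eps)\phi$ respectively. On the event above, $k-\overline x$ and $\underline x-k$ decrease at a speed at least $\eps\phi$ as long as they exceed $\sigma$. Their initial values are $O_P(\sqrt t)$. The decrease available over $[t_0,t]$ is $\eps^2t\phi$, and $\sqrt t\,\phi\to\infty$ in probability. Hence, with probability tending to one,
$$\underline x_t-\sigma\le k_t\le\overline x_t+\sigma.$$

Given $\mathcal F_{t_0}$, Brownian scaling shows that $\phi\overline x_t$ has the law of the solution of \eqref{bessel} with $a=N$ and $\psi=1-4\eps$, started from $1$ and taken at time $\eps t\phi^2$. This time tends to infinity in probability. So the conditional distribution function of $2\phi\overline x_t$ converges, in $\QQ$-probability, to that of $\Gamma/(1-4\eps)$. Conditioning on $\A$ does not change this limit. Indeed $\PP(\A|\mathcal F_{t_0})\to\mathbf 1_\A$ in $L^1$, so that, uniformly over events $B$,
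\begin{align}
\PP(\A\cap B)=\E\big[\mathbf 1_\A\,\PP(B|\mathcal F_{t_0})\big]+o(1)\qquad\text{as }t_0\to\infty. \label{mix}
\end{align}
In the same way $2\phi\underline x_t\Rightarrow\Gamma/(1+4\eps)$. Since $\phi\sigma\to0$ and $\eps$ is arbitrary, \eqref{avg} follows.

\subsection{The three regimes}
\paragraph{Above the critical dimension: $\alpha>1/2$.}
By \eqref{Gpoly} we may use \eqref{red} with an exponent $a$ such that $2a-1<\alpha$. With \eqref{apriori}, every term of \eqref{Ya} then has a convergent integral. So $t^{-\alpha}Y_t$ and $t^{-\alpha}G_t$ tend to the same finite limit $\Lambda$, and $\Lambda\ge0$ by \eqref{apriori}. We must exclude $\Lambda=0$.

On the event $\{\Lambda=0\}$, integrating \eqref{Ya} from $t$ to infinity gives
\begin{align}
Y_t=(1-\alpha)t^\alpha\int_t^\infty s^{-\alpha}dW_s-t^\alpha\int_t^\infty s^{-\alpha}\Big(\frac{\alpha^2k_s}s+\theta_s\Big)ds. \label{tail}
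\end{align}
The first term is $O(\sqrt{t\log\log t})$, by integration by parts and the law of the iterated logarithm. Hence $Y$ and $G$ are $O(t^{5/8}+t^{2a-1})$, and we may replace $a$ by $\max(5/8,2a-1)$. After finitely many replacements we reach $a=5/8$. Since $k>0$, equation \eqref{tail} then implies
\begin{align}
Y_t\le C\sqrt{t\log\log t}\qquad\text{for large }t. \label{upper}
\end{align}

We now insert \eqref{I} into \eqref{Yhalf}. The integral $\int_1^Tt^{-1/2}dW_t$ is a Brownian motion at time $\log T$, hence is $o(\log T)$. So is $\int_1^Tt^{-3/2}W_t\,dt$, by integration by parts. We obtain
$$\frac{Y_T}{\sqrt T}=\frac12\int_1^T\big((2\alpha-1)I_t+\alpha k_t\big)t^{-3/2}dt+o(\log T).$$
For $S\ge1$ and $t\ge2S$ we have $I_t\ge\frac12\int_S^{2S}ds/k_s$. By the Cauchy-Schwarz inequality, for an absolute constant $c>0$,
$$\Big(\int_S^{2S}k_t\,t^{-3/2}dt\Big)\Big(\int_{2S}^{4S}I_t\,t^{-3/2}dt\Big)\ge\frac c{S^2}\int_S^{2S}k_t\,dt\int_S^{2S}\frac{dt}{k_t}\ge c.$$
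Each interval $[S,4S]$ thus contributes at least a fixed positive amount, and $\liminf Y_T/(\sqrt T\log T)>0$. This contradicts \eqref{upper}.

So $\Lambda>0$ almost surely. By \eqref{innov} and \eqref{conv}, $t^{1-\alpha}e_t\to\Lambda$, which is part (c). The hypothesis of \eqref{avg} holds as well.

\paragraph{At the critical dimension: $\alpha=1/2$.}
Here $N=2n$ and $N+2=2d$. We use the time $s=\log t$, the Brownian motion $B_s=\int_1^{e^s}t^{-1/2}dW_t$, and the variables
$$U_s=2Y_t/\sqrt t,\qquad\eta_s=k_t/\sqrt t,\qquad\widetilde M_s=M_t/\sqrt t.$$
Thus $2G_t/\sqrt t=U_s+\eta_s$. By \eqref{spread}, $2k\Sigma=N+O(\Sigma)$. By \eqref{I}, $I_t=O(t^{5/8})$, so $\int_1^\infty\Sigma\,dt/t<\infty$. Equations \eqref{red} and \eqref{Yhalf} then give, up to drifts that are absolutely integrable in $s$,
\begin{align}
dU=-dB+\tfrac12\eta\,ds,\qquad d(\eta^2)=-2\eta\,dB+\big(N+1-\eta U-2\eta^2\big)ds. \label{crit}
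\end{align}

We first check the hypothesis of \eqref{avg}. By \eqref{apriori}, $U\ge-C\widetilde M$. As $\eta>0$, for every integer $L$ we have, when $s\to\infty$,
$$U_s\ge\max_{j=0,\dots,L}(B_{s-j}-B_s)-C\max_{j=0,\dots,L}\widetilde M_{s-j}-o(1).$$
The law of the first maximum does not depend on $s$. After division by $\sqrt L$, it converges to that of $|\mathcal N(0,1)|$ as $L\to\infty$. The second maximum has a fourth moment of order at most $L$, uniformly in $s$. Letting $s\to\infty$ and then $L\to\infty$, we see that $U_s\to+\infty$ in probability. Hence \eqref{avg} applies. In particular $\eta(U+\eta)=O_P(1)$, so $\eta_s\to0$ in probability.

We next compare $U$ with the Bessel process of dimension $N+2$ defined by
$$dZ=-dB+\frac{N+1}{2Z}ds,\qquad Z_0=1.$$
Let $\Delta=U-Z+\eta^2/(2Z)$. It\^o's formula and \eqref{crit} give $d\Delta=-\frac\eta{2Z}\Delta\,ds+dH$, where, up to an integrable drift,
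$$dH=\Big(\frac{\eta^2}{2Z^2}-\frac\eta Z\Big)dB+\Big(\frac{\eta^3}{4Z^2}-\frac{\eta^2}Z-\frac{(N-1)\eta^2}{4Z^3}-\frac\eta{Z^2}\Big)ds,\qquad H_0=0.$$
We have used that $\inf_sZ_s>0$ almost surely. Since $\eta/Z\ge0$, variation of constants and an integration by parts give
$$|\Delta_S|\le|\Delta_0|+2\sup_{s\le S}|H_s|.$$

Let $\A_L$ be the subset of $\A$ on which $\eta_s\le L\widetilde M_s$ and $Z_s\ge1/L$ for all $s\ge0$. These events increase to $\A$ up to a null set. On $\A_L$, both coefficients of $dH$ are bounded by a constant times $(\eta+\eta^3)/Z$. The variable $\eta_s\mathbf 1_{\A_L}$ tends to zero in probability and has bounded moments of every order, so all its moments tend to zero. Moreover $Z_s$ stochastically dominates $\sqrt s\,\chi_{N+2}$, so $\E[Z_s^{-2}]\le1/(Ns)$. Therefore
$$\E\Big[\mathbf 1_{\A_L}\frac{\eta_s+\eta_s^3}{Z_s}\Big]=o(s^{-1/2}),\qquad\E\Big[\mathbf 1_{\A_L}\frac{(\eta_s+\eta_s^3)^2}{Z_s^2}\Big]=o(1).$$
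On $[0,S]$, the drift of $H$ thus has total variation $o_P(\sqrt S)$, and its martingale part has bracket $o_P(S)$. By Doob's inequality, a continuous local martingale started from $0$ exceeds $\eps\sqrt S$ in absolute value before its bracket reaches $\delta S$ with probability at most $\delta/\eps^2$. We conclude that $\Delta_S=o_P(\sqrt S)$, hence $U_S=Z_S+o_P(\sqrt S)$.

Given $\mathcal F_{t_0}$ for any fixed $t_0$, the law of $Z_S/\sqrt S$ converges to that of $\chi_{2d}$. By \eqref{mix} the same holds under $\QQ$. Since $\sqrt t\,e_t=(\frac12+o(1))(U_s+\eta_s)+o(1)$, this proves part (b).

\paragraph{Below the critical dimension: $\alpha<1/2$.}
We integrate \eqref{Ya} from $1$. The martingale has variance $O(t^{1-2\alpha})$, and $\E\int_1^tM_s\,s^{-1-\alpha}ds=O(t^{1/2-\alpha})$. With Doob's inequality and \eqref{apriori}, we get $\sup_{[t/2,t]}|G|=O_P(\sqrt t)$. Hence $\sup_{[t/2,t]}|\tilde f|$ and $e_t$ are $O_P(t^{-1/2})$.

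Let $x$ be the comparison process with $\psi=L/\sqrt t$, started from $0$ at time $t/2$. On the event $\sup_{[t/2,t]}\tilde f\le L/\sqrt t$, inequality \eqref{comp} gives $k_t\ge x_t-\sigma$. By scaling, $x_t/\sqrt t$ has a law on $(0,\infty)$ which does not depend on $t$. Letting $L$ grow and using \eqref{apriori}, we obtain
\begin{align}
e_t=O_P(t^{-1/2}),\qquad\log(k_t/\sqrt t)=O_P(1). \label{sub}
\end{align}

\subsection{Comparison with the best Gaussian approximation}
Under $q_0$, the variable $h$ has a density which is continuous and positive near $r^2/2=\lim z_t/t$. The normalizing constant of \eqref{post} is therefore of exact order $t^{-1/2}$. Under $q=\mathcal N(\mu,P)$, the variance of $h$ is $\mu^TP\mu+\frac12\tr P^2$. So, uniformly in $q$, we have $KL(q\|p_t)=F_t(q)-\E_q[\log q_0]+O(1)$ with
$$F_t(q)=-\frac12\log\det P-\frac12\log t+\frac t2\Big[\Big(h(\mu)+\frac12\tr P-\frac{z_t}t\Big)^2+\mu^TP\mu+\frac12\tr P^2\Big].$$
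The term $-\E_q[\log q_0]$ is bounded below, and it is bounded when $\mu$ and $P$ are.

We first minimize over $q$. If $|\mu|\ge r/2$, we use an orthonormal basis whose first vector is $\mu/|\mu|$. Hadamard's inequality gives
$$F_t(q)\ge\Big(\frac{tr^2}8P_{11}-\frac12\log(tP_{11})\Big)+\sum_{i=2}^d\Big(\frac t4P_{ii}^2-\frac12\log P_{ii}\Big)\ge\frac n4\log t-C.$$
If $|\mu|<r/2$ and $t$ is large, then $z_t/t-h(\mu)\ge r^2/4$. Either the first square in $F_t$ is at least $r^4/64$, or $\tr P^2\ge r^4/(16d)$. In both cases
$$F_t(q)\ge ct+\frac t8\tr P^2-\frac12\log\det P-\frac12\log t\ge ct-C\log t.$$
Conversely, the choice $\mu=(\sqrt{2z_t/t},0,\dots,0)$ and $P=\mathrm{diag}(t^{-1},t^{-1/2},\dots,t^{-1/2})$ gives $F_t(q)=\frac n4\log t+O(1)$. Hence
\begin{align}
\inf_{q\ \text{Gaussian}}KL(q\|p_t)=\frac n4\log t+O(1). \label{best}
\end{align}

We then evaluate $F_t$ at the filter. In all three regimes $k_t\to\infty$ in probability, by \eqref{sub} or by \eqref{avg} and $f\to0$. Also $k_t=o(t)$. So \eqref{Pperp}, \eqref{spread} and \eqref{conv} give
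\begin{align}
\tr P_t=\frac{n+o_P(1)}{k_t},\qquad\tr P_t^2=\frac{n+o_P(1)}{k_t^2},\qquad\det P_t=\frac{1+o_P(1)}{r^2t\,k_t^n}. \label{traces}
\end{align}
From $\mu=mu-Pv/\ell$ we also get $\mu^TP\mu\le2m^2\rho+2\|P\|^3|v|^2/\ell^2=O_P(1/t)$. Subtracting \eqref{best}, we find
\begin{align}
\D_t=\frac n2\log\frac{k_t}{\sqrt t}+\frac t2\Big(e_t+\frac{W_t}t-\frac12\tr P_t\Big)^2+\frac t4\tr P_t^2+O_P(1). \label{gap}
\end{align}

Below the critical dimension, every term is $O_P(1)$ by \eqref{sub}, which completes part (a). In the two other regimes, $\sqrt t\,e_t\to+\infty$ in probability, and $2e_tk_t\Rightarrow\Gamma$ by \eqref{avg}. The logarithm in \eqref{gap} is then $o_P(te_t^2)$, and $W_t/t=o_P(e_t)$. The limits \eqref{laws} follow from \eqref{traces} and \eqref{gap}. This completes the proof of Theorem \ref{thB}. \qed

\section*{Conclusion}
For a static state observed through its squared range, we have determined the long-time behavior of the variational Kalman filter on the event of alignment. This event has positive probability for every Gaussian prior with nonzero mean, and probability one when the prior is also isotropic. From dimension three on, a succession of optimal Gaussian updates drifts away from the optimal Gaussian and loses the parametric rate on the measured quantity. The It\^o term which separates the limit of the scheme from the equation of \cite{LBB23} moves this threshold from three to five. Theorem \ref{thB} also provides a remedy on the event of alignment: any $\kappa\ge1$ with $\kappa>(d-1)/2$ in \eqref{flow} restores the rate $t^{-1/2}$ and keeps $\D_t$ bounded in probability. We do not know whether alignment can fail with positive probability from a prior that is not aligned. Sensors that are not quadratic and moving states also remain to be studied.

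\end{document}
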